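# The Exact Value of a Pairwise Constraint in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pairwise constraint tells whether two random examples share a class. We determine how many labeled examples it is worth. Near any noisy target, n constraints are equivalent to 2n labels with a known added noise, together with a Gaussian measurement of some global averages. The equivalence holds up to factors 1+ε in sample size and excess risk, for every n, every prior and every model class. It needs no bound on dimension, entropy or smoothness. For nonparametric classes the Gaussian part is negligible. For Hölder classes of any order and dimension, one constraint is worth exactly 2−4R_NN ordinary labels in the local minimax sense, where R_NN is the asymptotic nearest neighbor error. In these classes a constraint is therefore worth more than a label whenever the Bayes error is below 14.6%.

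## 1. Introduction

It is often cheaper to learn whether two examples belong together than to learn the class of either. Anyone choosing between the two kinds of supervision needs to know the exchange rate between them. Zhang and Yan (2007) showed that constraints alone determine the least squares classifier up to sign, and asked how much information constraints carry. In their simulation, a constraint was worth between one half and one label to their estimator. Later work gave risk bounds for other estimators, but such bounds do not determine the value of the data.

In this paper we compute that value. Our main theorem replaces constraints by data about single examples and changes the optimal risk only by a factor 1+ε. Because the error is multiplicative, the theorem remains informative however small the risk is. It transfers rates and sharp constants, even when they are unknown for the labeled problem. We derive two laws from it:

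- For any totally bounded class with noisy labels and a nonparametric rate, a constraint is worth two labels, each corrupted by the label noise of a random partner.
- For smooth classes, a constraint is worth $2\,\mathbb E[\mathbb E[Y|X]^2]$ ordinary labels.

## 2. Review

Let $X\sim P$, where $P$ is fixed and known, and let $Y\in\{\pm1\}$. The target is $m(x)=\mathbb E[Y|X=x]$. Unmarked norms and inner products are those of $L^2(P)$ or $L^2(P\times P)$, and integrals over $x,x'$ are with respect to $P$. A classifier $h$ has excess risk

$$\mathcal E_m(h)=\int |m|\,\mathbf 1\{h\ne \operatorname{sign} m\}=\tfrac12\big(\|m\|_1-\langle m,h\rangle\big).$$

As in Zhang and Yan (2007), a constraint is a triple $(X,X',Z)$ with $Z=YY'$, formed from two independent examples. Thus $\mathbb E[Z|X,X']=m(X)m(X')$.

Sample sizes are Poisson. Passing to or from fixed sizes costs a factor $1+\varepsilon$ in size and an exponentially small additive term in risk.

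For a data set $E$ and a class $\mathcal M$ of targets, $R(E;\mathcal M)$ denotes the minimax expected excess risk over randomized learners. A *question* is a random pair $(m,S)$ in which $m$ takes finitely many values and $S\in\{\pm1\}$. The data are independent of $S$ given $m$. If $p$ is the posterior probability that $S=1$, the least probability of answering wrongly is

$$\operatorname{Err}(E)=\mathbb E\min(p,1-p).$$

## 3. The Method

Fix a center $m_0$ with $|m_0|\le1-\tau$, and put $\rho=\|m_0\|^2$. The center need only approximate the target to constant accuracy. Section 5.2 obtains one from the constraints themselves.

An *anchored label* is a triple $(X,X',V)$, with $X,X'$ independent from $P$ and $V\in\{\pm1\}$, such that

$$\mathbb E[V|X,X']=m(X)\,m_0(X').$$

In other words, the label of $X$ is flipped with the known probability $(1-m_0(X'))/2$. Our method is to treat each end of a constraint as an anchored label. To describe the result, define

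$$\theta_j(m)=\langle m,m_0^{2j+1}\rangle,\qquad Q(\delta)=\sum_{j\ge0}\theta_j(\delta)^2,$$

$$v(x)=2\int\frac{(1-m_0(x)^2)\,m_0(x')^2}{1-m_0(x)^2m_0(x')^2}\,dP(x').$$

Note that

$$2\rho\,(1-m_0^2)\le v\le2\rho. \tag{1}$$

We compare three data sets, each indexed by $n>0$.

1. $\mathcal P_n$ consists of Poisson$(n)$ constraints.
2. $\mathcal A_n$ consists of Poisson$(2n)$ anchored labels and the *Gaussian report* $\big(\theta_j(m)+\zeta_j/\sqrt{2n}\big)_{j\ge0}$, where the $\zeta_j$ are independent standard normals.
3. $\mathcal L_n$ consists of ordinary labels at the points of a Poisson process of intensity $n\,v\,dP$, and the Gaussian report.

These have the same Fisher information at $m_0$ in every direction $\delta$, because

$$\iint\frac{(\delta(x)m_0(x')+m_0(x)\delta(x'))^2}{1-m_0(x)^2m_0(x')^2}=\int\frac{v\,\delta^2}{1-m_0^2}+2Q(\delta).$$

That identity alone does not compare risks. The mean of a constraint also contains the term $\delta(x)\delta(x')$, and omitting it changes the law of the data by a divergence of order $n\|\delta\|^4$. For rich classes this is unbounded even when $m_0$ is the best possible estimate. We show that the term nevertheless has almost no effect on the optimal error of any binary decision.

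## 4. Analysis

Let $B_2(\eta)$ be the set of targets with $|m|\le1-\tau$ and $\|m-m_0\|\le\eta$. Define $B_\infty(\eta)$ in the same way with the supremum norm.

**Theorem 1.** *For each $\tau\in(0,1)$ there is a constant $C$ with the following property. Suppose that $|m_0|\le1-\tau$, $\rho\ge\tau$, $0<\varepsilon\le1$ and $0<\eta\le\varepsilon^4/C$. Then*

$$\operatorname{Err}\big(E'_{(1+\varepsilon)n}\big)\le(1+\varepsilon)\operatorname{Err}(E_n)\qquad\text{for all }n>0 \tag{2}$$

*in each of these cases:*

*(a) $E,E'\in\{\mathcal P,\mathcal A\}$, for every question with $m\in B_2(\eta)$;*

*(b) $E,E'\in\{\mathcal P,\mathcal A,\mathcal L\}$, for every question with $m\in B_\infty(\eta)$.*

*If $Q(\delta)\le\eta\|\delta\|^2$ on the linear span of the differences of the possible targets, both statements remain true with the Gaussian report deleted.*

**Proof.** We trade $E$ for $E'$ continuously and track a smoothed error. Constants in $\lesssim$ depend only on $\tau$. Put $\omega=\eta^{1/4}$. By taking $C$ large, we may assume $\omega\le1/8$ and $\eta\le\tau/4$.

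*Step 1: the gain from one observation.* Let $\psi$ be the convolution of $\min(p,1-p)$ with a fixed smooth even density, rescaled to have support $[-\omega,\omega]$. Then $\psi$ is concave, $\psi''$ vanishes outside $[3/8,5/8]$, and $|\psi''|+|\psi'''|\lesssim\omega^{-2}$. On $[0,1]$,

$$(1-4\omega)\min(p,1-p)\le\psi(p)\le\min(p,1-p). \tag{3}$$

Suppose the current posterior probability is $p$. We observe a sign whose conditional mean, given the data and $S=\pm1$, is $s_\pm\in[-1+\tau,1-\tau]$. With $\bar s=ps_++(1-p)s_-$, the outcome $z$ changes $p$ to

$$p_z=\frac{p(1+zs_+)}{1+z\bar s}=p+\frac{z\,p(1-p)(s_+-s_-)}{1+z\bar s}.$$

By Taylor's formula, the expected decrease of $\psi$ is $(s_+-s_-)^2K(s_+,s_-)$, where

$$K(s_+,s_-)=\sum_{z=\pm1}\frac{p^2(1-p)^2}{2(1+z\bar s)}\int_0^1(1-r)\,\big|\psi''(p+r(p_z-p))\big|\,dr.$$

Both $K$ and its Lipschitz constant in $(s_+,s_-)$ are $\lesssim\omega^{-2}$. On the diagonal,

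$$K(s,s)=\frac{k}{1-s^2},\qquad k=\tfrac12p^2(1-p)^2|\psi''(p)|.$$

Since $p_z\le2p/\tau$ and $1-p_z\le2(1-p)/\tau$, both $K$ and $k$ vanish unless $p\in I=[\tau/8,1-\tau/8]$.

*Step 2: the gains nearly agree.* Given the current data and $S=\pm1$, let $b_\pm$ be the mean of $m$ and $\Gamma_\pm(x,x')$ its covariance kernel. Put

$$\Delta=b_+-b_-,\qquad \sigma=\|\Gamma_+\|+\|\Gamma_-\|.$$

When the index of a component $E$ of the data increases, $\mathbb E\psi(p)$ decreases at rate $\mathbb E g_E$, where

$$g_{\mathcal P}=\iint(s_+-s_-)^2K(s_+,s_-),\qquad s_\pm=b_\pm\otimes b_\pm+\Gamma_\pm,$$

$$g_{\mathcal A}=2\iint(\Delta\otimes m_0)^2K(b_+\otimes m_0,\,b_-\otimes m_0)+2kQ(\Delta),$$

$$g_{\mathcal L}=\int v\,\Delta^2K(b_+,b_-)+2kQ(\Delta).$$

The integrals come from differentiating the Poisson weights. The Gaussian report is effectively finite dimensional, because the prior is finite. As its precision grows, the filtering equation (Liptser & Shiryaev, 2001) reads $dp=p(1-p)\sum_j\theta_j(\Delta)\,dW_j$, with independent Brownian motions $W_j$. The precision is $2n$, so Itô's formula gives the term $2kQ(\Delta)$. Each $g_E$ is a bounded continuous function of the posterior.

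We claim that

$$|g_E-g_{E'}|\lesssim\omega^{-2}\,\mathbf 1\{p\in I\}\big(\eta\|\Delta\|^2+\sigma^2/\eta\big). \tag{4}$$

Write $F=\Delta\otimes m_0$ and $F'=m_0\otimes\Delta$. Since $\|b_\pm-m_0\|\le\eta$,

$$s_+-s_-=\Delta\otimes b_++b_-\otimes\Delta+\Gamma_+-\Gamma_-=F+F'+r,\qquad\|r\|\le2\eta\|\Delta\|+\sigma.$$

Let $a=|b_+-m_0|+|b_--m_0|$ and $G=|\Gamma_+|+|\Gamma_-|$. Then $\|a\|\le2\eta$, $\|G\|\le\sigma$ and $|\Delta|\le2$. We make three changes in $g_{\mathcal P}$, and list their costs up to a factor $\lesssim\omega^{-2}$.

- Drop $r$. This costs $\|\Delta\|\|r\|+\|r\|^2$.
- In the $F^2$ term, replace the arguments of $K$ by $b_\pm\otimes m_0$, and treat $F'^2$ symmetrically. This costs $\iint\Delta(x)^2(a(x')+G)\lesssim\eta\|\Delta\|^2+\sigma\|\Delta\|$.
- In the $2FF'$ term, replace both arguments by $m_0\otimes m_0$. This costs $\iint|\Delta(x)\Delta(x')|(a(x)+a(x')+G)\lesssim\eta\|\Delta\|^2+\sigma\|\Delta\|$.

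The cross term is now

$$2k\iint\frac{\Delta(x)\Delta(x')m_0(x)m_0(x')}{1-m_0(x)^2m_0(x')^2}=2kQ(\Delta),$$

so we have arrived at $g_{\mathcal A}$. Since $\sigma\|\Delta\|\le\eta\|\Delta\|^2+\sigma^2/\eta$, this proves (4) in case (a).

In case (b), replace $b_\pm$ by $m_0$ inside $K$ in both $g_{\mathcal A}$ and $g_{\mathcal L}$. This costs $\eta\|\Delta\|^2$ and makes them equal, by the definition of $v$. Under the last hypothesis of the theorem, $2kQ(\Delta)$ is itself within the bound (4). The remaining steps do not use the Gaussian report.

*Step 3: probes.* A *probe* is a point $X\sim P$ with a sign of conditional mean $\phi(X)$, where $\phi=\xi m$. We take $\xi=\langle m,m_0\rangle$ if $E'=\mathcal P$, and $\xi=\rho$ otherwise.

A constraint or an anchored label yields a probe: multiply its sign by an independent sign of mean $m_0(X')$ and forget $X'$. Ordinary labels yield probes by thinning and flipping, since $v\ge2\tau^2$. Thus Poisson$(w)$ probes can be made from $E'_{C_0w}$, with $C_0\lesssim1$. Also $|\xi-\rho|\le\eta$ and $\|\phi-\rho m_0\|\le2\eta$.

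Let $\Sigma$ be the covariance kernel of $\phi$ given the data. Let $D$ be the difference between its conditional means given the data and $S=\pm1$. We claim that, for $p\in I$,

$$\sigma\lesssim\|\Sigma\|,\qquad\|\Delta\|\lesssim\|D\|+\|\Sigma\|. \tag{5}$$

The $L^2$ norm of a kernel is its Hilbert–Schmidt norm. On positive operators this norm is monotone and at most the trace. The covariances $\Sigma_\pm$ of $\phi$ given the data and $S=\pm1$ satisfy $p\Sigma_++(1-p)\Sigma_-\preceq\Sigma$, so $\|\Sigma_\pm\|\lesssim\|\Sigma\|$. This proves (5) when $\xi=\rho$.

In the other case $\xi^2=\langle\phi,m_0\rangle$. Under either conditional law, put $\bar\xi=(\mathbb E\xi^2)^{1/2}$. As $\xi\ge\tau/2$,

$$\mathbb E(\xi-\bar\xi)^2\lesssim\operatorname{Var}(\xi^2)\le\|\Sigma_\pm\|.$$

Now $m=\phi/\bar\xi+m(\bar\xi-\xi)/\bar\xi$. Hence $\Gamma_\pm$ is dominated by $2\Sigma_\pm/\bar\xi^2$ plus a positive operator of trace $\lesssim\|\Sigma_\pm\|$. This gives the first bound. Moreover,

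$$D=\langle b_+,m_0\rangle\Delta+\langle\Delta,m_0\rangle b_-+(\Gamma_+-\Gamma_-)m_0,$$

so $\langle D,\Delta\rangle\ge(\rho-2\eta)\|\Delta\|^2-\sigma\|\Delta\|$. This gives the second.

*Step 4: the total discrepancy is proportional to the error.* Start from any data and add probes one at a time. A subscript $i$ refers to the posterior after $i$ probes, and $\bar\phi_i$ is the posterior mean of $\phi$.

For a function $T$ of $(m,S)$, a probe $(x,z)$ changes the posterior mean of $T$ by $z\operatorname{Cov}_i(T,\phi(x))/(1+z\bar\phi_i(x))$. The conditional mean square of this change is at least $\int\operatorname{Cov}_i(T,\phi(x))^2$. Apply this to $T=\mathbf 1\{S=1\}$, and to $T=\phi(x')$ followed by integration over $x'$:

$$\mathbb E_i(p_{i+1}-p_i)^2\ge p_i^2(1-p_i)^2\|D_i\|^2,\qquad \mathbb E_i\|\bar\phi_{i+1}-\bar\phi_i\|^2\ge\|\Sigma_i\|^2.$$

Put $e_0=\mathbb E\min(p_0,1-p_0)$. Orthogonality of martingale increments gives

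$$\sum_{i\ge0}\mathbb E\,\mathbf 1\{p_i\in I\}\|D_i\|^2\lesssim\mathbb E\,p_0(1-p_0)\le e_0.$$

Let $N$ be the first $i$ with $p_i\in I$. The process $\min(p_i,1-p_i)$ is a nonnegative supermartingale, so $\Pr(N<\infty)\le8e_0/\tau$. The martingale $\bar\phi_i-\rho m_0$ has norm at most $2\eta$. Therefore

$$\sum_{i\ge0}\mathbb E\,\mathbf 1\{p_i\in I\}\|\Sigma_i\|^2\le\sum_{i\ge0}\mathbb E\,\mathbf 1\{N\le i\}\|\bar\phi_{i+1}-\bar\phi_i\|^2\le4\eta^2\Pr(N<\infty)\lesssim\eta^2e_0.$$

Combining these bounds with (3), (4) and (5), we get

$$\sum_{i\ge0}\mathbb E\,|g_E-g_{E'}|_i\le\kappa\,\mathbb E\psi(p_0),\qquad\kappa=C_1\eta/\omega^2=C_1\omega^2, \tag{6}$$

where $C_1\lesssim1$.

*Step 5: interpolation.* Let $u(t,w)=\mathbb E\psi(p)$ when the data are $E_{(1-t)n}$, $E'_{tn}$ and Poisson$(wn)$ probes, independent given $m$. The function $u$ is continuously differentiable and nonincreasing in $w$, and $\partial_tu=n\,\mathbb E(g_E-g_{E'})$. For every $i$ we have $\int_0^\infty\Pr(\text{Poisson}(y)=i)\,dy=1$. So (6), started from the data at $(t,w)$, gives

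$$\int_w^\infty|\partial_tu(t,w')|\,dw'\le\kappa\,u(t,w).$$

Average over a moving window by setting $U(t)=\omega^{-1}\int_{\kappa t}^{\kappa t+\omega}u(t,w)\,dw$. Then

$$U'(t)\le\frac\kappa\omega\,u(t,\kappa t)+\frac\kappa\omega\big[u(t,\kappa t+\omega)-u(t,\kappa t)\big]\le\frac\kappa\omega\,U(t).$$

It follows that

$$u(1,\kappa+\omega)\le U(1)\le e^{C_1\omega}U(0)\le e^{C_1\omega}u(0,0).$$

The data at $(1,\kappa+\omega)$ can be made from $E'_{(1+C_0(\kappa+\omega))n}$. For $C$ large, (3) now gives (2). ■

**Corollary 2.** *In each case of Theorem 1, every class $\mathcal M$ of permitted targets satisfies*

$$R\big(E'_{(1+\varepsilon)n};\mathcal M\big)\le(1+\varepsilon)\,R(E_n;\mathcal M)\qquad\text{for all }n>0.$$

*The same inequality holds for the Bayes excess risk under every finitely supported prior on $\mathcal M$.*

**Proof.** Fix such a prior and a point $x$ with $\mathbb E|m(x)|>0$. Reweight the prior by $|m(x)|$ and put $S=\operatorname{sign}m(x)$. The Bayes excess risk at $x$ equals $\mathbb E|m(x)|$ times the error for this question. Apply (2) and integrate over $x$.

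A randomized learner is represented by a function $f(\text{data},x)\in[-1,1]$, its mean prediction. All laws of the data are dominated by the law under $m_0$. The learners thus form a weak* compact convex subset of an $L^\infty$ space, on which each risk is affine and continuous. By the minimax theorem (Sion, 1958), the minimax risk is the supremum of the Bayes risks over finitely supported priors. ■

Theorem 1 also applies to the posterior given any other data. So the equivalence survives when both sides receive the same labeled sample. In case (b), $\ell$ labels and $n$ constraints act as labels of intensity $(\ell+nv)\,dP$ together with the Gaussian report.

## 5. Applications

### 5.1. Smooth classes

Equation (1) shows that $v=2\rho$ on the decision boundary $\{m_0=0\}$. This number becomes the exchange rate when the class does not tie the boundary to distant regions.

Call $\mathcal M$ *local at* $m_0\in\mathcal M$ if the following holds for all $\gamma,\lambda\in(0,1)$. There is a function $\chi$ with values in $[0,1]$, equal to 1 on $\{|m_0|\le\gamma/2\}$ and to 0 on $\{|m_0|\ge\gamma\}$, such that

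$$Tm=\lambda\big(\chi m+(1-\chi)m_0\big)\in\mathcal M$$

for all $m\in\mathcal M$ sufficiently close to $m_0$ in the supremum norm.

**Hölder balls are local at each of their points.** Let $\mathcal M$ consist of the functions $m:[0,1]^d\to[-1,1]$ whose derivatives of order $q\ge0$ are Hölder with exponent $\alpha\in(0,1]$ and constant $L$. Take $\chi$ smooth and put $\delta=m-m_0$. By the Arzelà–Ascoli theorem, $\|\delta\|_{C^q}\to0$ uniformly as $\|\delta\|_\infty\to0$.

A derivative $\partial$ of order $q$ of $m_0+\chi\delta$ equals $\chi\,\partial m+(1-\chi)\,\partial m_0$ plus terms whose $C^1$ norm is $o(1)$. The increment of the first part between $x$ and $y$ is at most $L|x-y|^\alpha+|\chi(x)-\chi(y)|\,|\partial\delta(y)|$. Hence $Tm$ has Hölder constant $\lambda(L+o(1))\le L$.

Write $\mathcal M_\eta=\{m\in\mathcal M:\|m-m_0\|_\infty\le\eta\}$. Let $\mathcal O_n$ consist of Poisson$(n)$ ordinary labeled examples drawn from $P$. The next theorem allows $|m|$ to reach 1.

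**Theorem 3.** *Let $\mathcal M$ be local at $m_0$, with $\rho=\|m_0\|^2>0$. For all $\varepsilon,\eta\in(0,1)$ there is $\eta'>0$ such that, for all $n>0$,*

$$R\big(\mathcal P_{(1+\varepsilon)n};\mathcal M_{\eta'}\big)\le(1+\varepsilon)\,R\big(\mathcal O_{2\rho n};\mathcal M_\eta\big),$$

$$R\big(\mathcal O_{(1+\varepsilon)2\rho n};\mathcal M_{\eta'}\big)\le(1+\varepsilon)\,R\big(\mathcal P_n;\mathcal M_\eta\big).$$

**Proof.** Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$, and choose $\lambda<1$ with $1-\lambda\le\min(\varepsilon_1,\eta/2)$. We use the center $m_1=\lambda m_0$ and $\tau=\min(1-\lambda,\lambda^2\rho)$. Let $\eta_1$ be the radius that Theorem 1 provides for $\tau$ and $\varepsilon_1$.

Choose $\gamma\le1/2$ with $2\gamma^2\le\min(\eta_1,\varepsilon_1)$, and take $\chi$ and $T$ from locality. Finally, choose $\eta'\le\min(\eta_1,\eta/2,\varepsilon_1\gamma/2)$ so small that $T$ maps $\mathcal M_{\eta'}$ into $\mathcal M$. It then maps $\mathcal M_{\eta'}$ into $\mathcal M_\eta$.

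Let $m\in\mathcal M_{\eta'}$. On $\{|m_0|\le\gamma/2\}$ we have $Tm=\lambda m$. Elsewhere, both $m$ and $Tm/\lambda$ are within $\varepsilon_1|m_0|$ of $m_0$. So $m$ and $Tm$ have the same sign, and

$$\mathcal E_m(h)\le(1+O(\varepsilon_1))\,\mathcal E_{Tm}(h)\qquad\text{for all }h. \tag{7}$$

For the first inequality, define $N$ by $\lambda^2(1-\gamma^2)N=n$, and consider $\mathcal L_N$ for the target $\lambda m$. By (1), its intensity is at least $2\rho n$ wherever $\chi>0$. Thin it to intensity $2\rho n\chi$. Add synthetic examples of intensity $2\rho n(1-\chi)$, labeled according to $m_1$. The result is exactly $\mathcal O_{2\rho n}$ for the target $Tm$. By (7),

$$R(\mathcal L_N;\lambda\mathcal M_{\eta'})\le(1+O(\varepsilon_1))\,R(\mathcal O_{2\rho n};\mathcal M_\eta).$$

Corollary 2 replaces $\mathcal L_N$ by $\mathcal P_{(1+\varepsilon_1)N}$. Constraints for $m$ become constraints for $\lambda m$ on multiplication by independent signs of mean $\lambda^2$. Since $\mathcal E_m=\mathcal E_{\lambda m}/\lambda$, the first inequality follows.

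For the second, consider the class $T\mathcal M_{\eta'}$. Its differences vanish outside $\{|m_1|\le\gamma\}$. On their span,

$$Q(\delta)\le\sum_j\gamma^{4j+2}\|\delta\|^2\le\eta_1\|\delta\|^2.$$

The Gaussian report can therefore be deleted. Since $v\le2\rho$, Corollary 2 gives

$$R\big(\mathcal O_{(1+\varepsilon_1)2\rho n};T\mathcal M_{\eta'}\big)\le(1+\varepsilon_1)\,R(\mathcal P_n;\mathcal M_\eta).$$

To turn a label for $m$ into one for $Tm$, redraw it from $m_0$ with probability $1-\chi(X)$, then multiply it by an independent sign of mean $\lambda$. Now apply (7). ■

For a rate $n^{-a}$, define the local minimax constant

$$A_E=\lim_{\eta\downarrow0}\,\limsup_{n\to\infty}\,n^aR(E_n;\mathcal M_\eta).$$

Theorem 3 gives the exact relation

$$A_{\mathcal P}=(2\rho)^{-a}A_{\mathcal O},$$

and the same relation with $\liminf$. In this sense **one constraint is worth $2\rho$ labels**.

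The asymptotic nearest neighbor error of Cover and Hart (1967) is $R_{NN}=(1-\rho)/2$, so $2\rho=2-4R_{NN}$. If $R^*$ is the Bayes error, then $\|m_0\|_1=1-2R^*$, and hence

$$2(1-2R^*)^2\le2\rho\le2(1-2R^*).$$

A constraint thus beats a label when $R^*<(2-\sqrt2)/4\approx0.146$, and loses when $R^*>1/4$. Its advantage is that it has two chances of touching the boundary. Each touch is discounted by $\rho$, because the label of the partner is noisy.

### 5.2. Arbitrary classes

We now remove both the knowledge of a center and the Gaussian report. Constraints cannot distinguish $m$ from $-m$. Following Zhang and Yan (2007), we therefore ignore the sign. Let $R^\pm(n)$ be the minimax risk of $\mathcal P_n$ on $\mathcal M$ for the loss $\min(\mathcal E_m(h),\mathcal E_m(-h))$. We may assume $\mathcal M=-\mathcal M$.

We use the margin condition of Tsybakov (2004) in the form

$$P(h\ne\operatorname{sign}m)\le B\,\mathcal E_m(h)^\beta\qquad\text{for all }h\text{ and all }m\in\mathcal M, \tag{8}$$

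with $\beta\in[0,1]$. Every class satisfies it with $\beta=0$ and $B=1$.

**Theorem 4.** *Let $\mathcal M=-\mathcal M$ be totally bounded in $L^2(P)$ and satisfy (8). Suppose $|m|\le1-\tau$ and $\|m\|^2\ge\tau$ on $\mathcal M$. For each $\varepsilon\in(0,1)$, there is a finite cover of $\mathcal M$ by relative balls $\mathcal M_i$, with centers $m_i$, for which the following holds. Let $R^{\rm anc}(n)$ be the maximum over $i$ of the minimax risk on $\mathcal M_i$ from Poisson$(2n)$ labels anchored at $m_i$, with no other data. Then, for $n\ge2$,*

$$R^\pm((1+\varepsilon)n)\le(1+\varepsilon)\,R^{\rm anc}(n)+Ce^{-cn},$$

$$R^{\rm anc}((1+\varepsilon)n)\le(1+\varepsilon)\,R^\pm(n)+C\Big(\frac{\log^2n}{n}\Big)^{1/(2-\beta)},$$

*where $c,C>0$ do not depend on $n$.*

**Proof.** Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$, and let $\eta\le\varepsilon_1\tau$ be a radius allowed by Theorem 1 for $\varepsilon_1$. Take a finite net $(m_i)$ in $\mathcal M$ of radius $\eta\sqrt\tau/4$. Put $\mathcal M_i=\{m\in\mathcal M:\|m-m_i\|\le\eta\}$.

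For $m,g\in\mathcal M$,

$$\|m\otimes m-g\otimes g\|^2=\tfrac12\big(\|m-g\|^2\|m+g\|^2+\langle m-g,m+g\rangle^2\big).$$

This lies between $\tau\min_\pm\|m\pm g\|^2$ and $4\|m-g\|^2$.

Use Poisson$(\varepsilon_1n)$ constraints to choose the $i$ that maximizes the sample mean of $2Zm_i(X)m_i(X')-\|m_i\|^4$. The expectation of this statistic is $\|m\|^4-\|m\otimes m-m_i\otimes m_i\|^2$. By Hoeffding's inequality and a Poisson tail bound, all the sample means are accurate to $\tau\eta^2/4$, except with probability $Ce^{-cn}$. When they are, $m$ or $-m$ lies in the chosen $\mathcal M_i$. Corollary 2, applied to the remaining constraints, gives the first inequality.

For the second, fix $i$ and take a learner for the sign-insensitive problem. Orient its output so that $\langle h,m_i\rangle\ge0$. If this orientation is wrong for $m\in\mathcal M_i$, then $|\langle h,m\rangle|\le\eta$. Since $\|m\|_1\ge\tau$, the loss grows by at most a factor $(\tau+\eta)/(\tau-\eta)$. By Corollary 2,

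$$R(\mathcal A_{(1+\varepsilon_1)n};\mathcal M_i)\le(1+O(\varepsilon_1))\,R^\pm(n).$$

It remains to dispense with the Gaussian report. Since $|\theta_j(m)|\le(1-\tau)^{2j+1}$, the vectors $\theta(m)$ have an $\ell^2$ net of radius $n^{-2}$ and size $\exp(O(\log^2n))$. Run a nearly minimax learner for $\mathcal A_{(1+\varepsilon_1)n}$ once for each net point, with a report simulated from that point. For the point nearest to $\theta(m)$, the simulated report is within total variation $O(n^{-3/2})$ of the true one.

Use Poisson$(\varepsilon_1n)$ fresh anchored labels to select, among the resulting classifiers, the one that maximizes $\sum V\,m_i(X')h(X)$. The variable

$$\tfrac12V\,m_i(X')\big(\operatorname{sign}m(X)-h(X)\big)$$

is bounded by 1, has mean $\|m_i\|^2\mathcal E_m(h)$, and has second moment at most $B\,\mathcal E_m(h)^\beta$. Put $\Lambda=\log^2n/n$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ every candidate's sample mean deviates from its expectation by at most

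$$C\Big(\sqrt{\Lambda\,\mathcal E_m(h)^\beta}+\Lambda\Big)\le\varepsilon_1\tau\,\mathcal E_m(h)+C'\Lambda^{1/(2-\beta)}.$$

On this event, the selected classifier has excess risk at most $1+O(\varepsilon_1)$ times that of the best candidate, plus $O(\Lambda^{1/(2-\beta)})$. Taking expectations finishes the proof. ■

The additive terms are negligible at any rate $n^{-a}$ with $a<1/(2-\beta)$. Theorem 4 needs no continuity of the targets. For example, suppose labels come from a deterministic classifier and are flipped with probability $\pi\in(0,1/2)$. At such rates, a constraint is worth two labels flipped with probability $2\pi(1-\pi)$.

## 6. Related Work

The sampling model, the sign-insensitive criterion and the question of value come from Zhang and Yan (2007). Bao et al. (2018) and Shimada et al. (2021) built unbiased risk estimators from similar and dissimilar pairs, and Tate et al. (2026) combined such pairs with comparisons. Bao et al. (2022) related pairwise error to classification error exactly and obtained a general excess risk bound of order $n^{-1/4}$. These works analyze particular learners. They do not give the optimal exchange rate.

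Comparing experiments through decision problems, including those with two actions, is classical (Torgersen, 1991). Brown and Low (1996) proved Le Cam equivalence between regression and white noise, and Grama and Nussbaum (1998) treated generalized linear models. Such results cover all bounded losses, but they need smoothness and can fail without it (Brown & Zhang, 1998). Theorem 1 covers binary decisions and their integrals. In return, it needs no smoothness, holds at every sample size and has multiplicative error.

Two ingredients of our proof come from the study of sparse random graphs. One is interpolation between pairwise and single-site terms (Franz & Leone, 2003; Barbier & Macris, 2019). The other is the use of extra observations to suppress posterior correlations (Montanari, 2008; see also Eldan, 2020). Coja-Oghlan et al. (2018) and Dominguez and Mourrat (2024) use ideas of these kinds to study mutual information under product priors, with error $o(n)$. That precision cannot resolve an excess risk that tends to zero. We obtain a relative error by charging correlations only after the posterior first becomes undecided (Step 4), and by moving the averaging window (Step 5).

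## 7. Conclusion and Future Work

Near a noisy target, a pairwise constraint acts as two anchored labels together with a Gaussian measurement of global averages, whatever the model class. For smooth classes its value is $2-4R_{NN}$ ordinary labels, which can be arbitrarily close to two.

These results concern optimal risk with a known input distribution, and they make no claim about running time. Theorems 1 and 4 also require label noise bounded away from zero. We leave open the noiseless case, the case of more than two classes, and the design of an efficient procedure that attains the exchange rate for every class.
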